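\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\begin{document}

\title{Comparing the Lempel--Ziv randomness test with Markov tests of unbounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two tests for random number generators can be compared through the Hausdorff dimension of the set of sequences that one accepts and the other rejects. Ryabko showed that, in this sense, the LZ77 test detects sequences missed by the Krichevsky and twice-universal tests when these are restarted after blocks of fixed length. We remove this restriction. There is a set of dimension 1 on which no Krichevsky code, of any memory and without restarts, shortens any sufficiently long prefix, whereas LZ77 saves at least $c\,n(\log\log n)^{3/2}/\log n$ bits on the prefix of length $n$. For LZ77 with absolute pointers this order is the largest possible, even among sequences that are only required to pass the twice-universal test without restarts, provided its weights decay at most exponentially.
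\end{abstract}

\textbf{keywords:} random number generator, battery of tests, Lempel--Ziv code, Krichevsky code, twice-universal code, Hausdorff dimension.

\section{Introduction}

Before a random number generator (RNG) is used in cryptography or simulation, its output is normally examined by a battery of statistical tests \cite{testu01,nist}. Every lossless code supplies such a test: a word is declared non-random if the code shortens it noticeably \cite{rm}. All universal codes detect the same stationary ergodic deviations in the limit, so consistency alone does not tell us which of them a battery needs.

Ryabko \cite{source} proposed to call a test $T_1$ more efficient than $T_2$ if the infinite sequences accepted by $T_2$ and rejected by $T_1$ form a set of positive Hausdorff dimension. His Theorem~2 compares the test based on LZ77 \cite{lz} with those based on the Krichevsky codes for Markov processes \cite{kt} and on the twice-universal code \cite{tu}. It gives dimension at least $1/2$, and the comment following it raises this to 1. The sequences, which first appeared in \cite{calib}, are made by duplicating long pieces of a random sequence.

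In that theorem the competing codes are restarted after every $t$ letters, with $t$ fixed, while LZ77 sees the whole past. Yet the Markov tests recommended in \cite{source} have a memory that grows with the sample. Is the LZ77 test still needed when its competitors also see the whole past and may use any memory? Duplication does not answer this question: as we shall see, the twice-universal test without restarts, with the usual weights, rejects the sequences of \cite{source}.

Several other comparisons are known. Hausdorff dimension was applied to the compression of non-stationary sequences in \cite{hrs}. Lathrop and Strauss \cite{ls} constructed a normal sequence that LZ78 compresses, which separates LZ78 from all codes of fixed memory. LZ78 is incomparable with pushdown and polylogarithmic-space compressors \cite{mmp}, and there is a normal sequence compressed by PPM$^*$ but not by LZ78 \cite{jm}. Relations between code-based estimates of memory and repetitions are studied in \cite{deb}. To our knowledge, earlier work does not settle the question above.

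We answer it and determine the order of the advantage of LZ77. Let
\[
\varphi(n)=\frac{n(\log\log n)^{3/2}}{\log n}.
\]
Theorem~1 gives a set of dimension 1 whose sequences pass the Krichevsky tests of all memories simultaneously, although LZ77 saves at least $c\varphi(n)$ bits on every sufficiently long prefix. These sequences also pass all the block tests of \cite{source}, so the separation proved there is included. Theorem~2 shows that, for the LZ77 code of \cite{source}, which uses absolute pointers, the order $\varphi(n)$ cannot be increased.

Part II fixes the definitions. Parts III and IV contain the two theorems, and Part V discusses their meaning for batteries. Standard tools are collected in the Appendix.

\section{Definitions and preliminaries}

\subsubsection*{Tests and their comparison}
Words are binary, logarithms are to base 2, and $x_1^n=x_1\dots x_n$. As in \cite{source}, a code $f$ defines the statistic $\tau_f(x_1^n)=n-|f(x_1^n)|$ and a test $T_f$. An infinite sequence is random for $T_f$ if $\sup_n\tau_f(x_1^n)<\infty$. The set of such sequences is $R_{T_f}$. We write $T_2\preceq T_1$ if $\dim(R_{T_2}\setminus R_{T_1})>0$, where $\dim$ is the Hausdorff dimension.

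\subsubsection*{Krichevsky codes}
The \emph{$m$-context} of a position $p>m$ is $x_{p-m}\dots x_{p-1}$. Suppose that $\nu$ earlier positions have the same context and $\nu_a$ of them carry the letter $a$. The Krichevsky measure $K_m$ gives $a$ the conditional probability $(\nu_a+1/2)/(\nu+1)$. Each of the first $m$ letters has probability $1/2$. Define the \emph{gain} of position $p$ as
\begin{equation}\label{gain}
\log\frac{2\nu_{x_p}+1}{\nu+1}\in[-\log(\nu+1),\,1],
\end{equation}
and as 0 for $p\le m$. A position whose context has not been seen before has gain 0. If $N(w)$ is the number of occurrences of $w$ in $x$, the total gain is
\[
G_m(x)=|x|+\log K_m(x)=\sum_{|s|=m}g(N(s0),N(s1)),\qquad
g(a,a')=\log\frac{(2a-1)!!\,(2a'-1)!!}{(a+a')!}.
\]
We have $g(1,0)=0$, $g(1,1)=-1$ and $g(a,a)\le0$. Let $h$ be the binary entropy. For $a+a'\ge1$, Stirling's formula gives
\begin{equation}\label{stirling}
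g(a,a')=\psi(a,a')-\tfrac12\log(a+a')+O(1),
\end{equation}
where
\[
\psi(a,a')=(a+a')\Bigl(1-h\Bigl(\frac a{a+a'}\Bigr)\Bigr)\le\frac{(a-a')^2}{a+a'}.
\]
We also use the vector $D_m(x)=(N(s0)-N(s1))_{|s|=m}$ and its Euclidean norm. A position $p$ with context $s$ contributes to it $(-1)^{x_p}$ times the unit vector of coordinate $s$.

\subsubsection*{Markov tests without restarts}
The Krichevsky code has length $\lceil-\log K_m(x)\rceil$, so its statistic is $\lfloor G_m\rfloor$. The twice-universal code uses the mixture $R=\sum_m\beta_mK_m$, where $\beta_m>0$ and $\sum_m\beta_m=1$. Its test $T_R$ has the statistic
\begin{equation}\label{mix}
\tau_R=\Bigl\lfloor\log\sum_{m\ge0}\beta_m2^{G_m}\Bigr\rfloor .
\end{equation}
Put
\[
R_*=\{x:\ \sup_{m,n}G_m(x_1^n)<\infty\}.
\]
A sequence in $R_*$ passes $T_R$ for every choice of weights. It also passes the Krichevsky test whose memory is chosen by an arbitrary rule, even a rule depending on the data.

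The tests $T^t_{K_m}$ and $T^t_R$ of \cite{source} apply these codes separately to consecutive blocks of length $t$. For all $m$ and $t$,
\begin{equation}\label{incl}
R_*\subset R_{T_R}\subset R_{T^t_{K_m}}\cap R_{T^t_R}.
\end{equation}
Indeed, if $x\in R_{T_R}$, then each $G_m(x_1^n)$ is bounded above. By (\ref{stirling}) and Pinsker's inequality, $N(s0)-N(s1)=o(n)$ for every $s$. So $x$ is normal, and its non-overlapping $t$-blocks are equidistributed \cite{nz}. By Kraft's inequality, a code for $t$-blocks either has mean length greater than $t$ under the uniform distribution or has all lengths equal to $t$. In both cases its statistic is bounded above.

\subsubsection*{The LZ77 test}
We use the code described in \cite{source}. A word is parsed into phrases represented by pairs $(p;l)$. The pair $(0;l)$ stands for the letter $l$. For $p>0$, it stands for a copy of the $l$ letters starting at the earlier position $p$. The pair is written as $C(p)C(l)$, where $C$ is a prefix code for the non-negative integers with
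\begin{equation}\label{int}
|C(j)|\le\log(j+1)+O(\log\log(j+4)).
\end{equation}
LZ77 takes the greedy parsing, which has the least possible number of phrases \cite{ss}. For our results it does not matter which earlier occurrence is pointed to, or whether a phrase may overlap its source. The statistic and the test are denoted by $\tau_{LZ}$ and $T_{LZ}$.

\subsubsection*{Fresh letters}
A letter of a random word is \emph{fresh} if it is uniform and independent of all preceding letters. A window of $m$ fresh letters equals a given earlier window, possibly overlapping it, with probability $2^{-m}$. Along a stretch of fresh letters $2^{G_m}$ is a martingale. By Ville's inequality (Appendix B), the gain accumulated on this stretch exceeds $a$ at some moment with probability at most $2^{-a}$. An occurrence of a subword is \emph{new} if this subword has no earlier occurrence.

\section{Effectiveness of the Lempel--Ziv test against Markov tests of all memories}

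{\bf Theorem 1.} {\it There are constants $c>0$ and $n_0$ and a set $F$ with $\dim F=1$ such that, for all $x\in F$ and $n\ge n_0$,
\[
G_m(x_1^n)\le0\ \text{ for all } m\ge0,\qquad \tau_{LZ}(x_1^n)\ge c\,\varphi(n).
\]
In particular, $\dim(R_*\setminus R_{T_{LZ}})=1$, and $T_R\preceq T_{LZ}$ for every choice of weights.}

We start with the plan of the proof. As in \cite{source}, LZ77 will profit from copied material, but our copies are only slightly longer than $\log n$. Krichevsky codes of memory near $\log n$ can profit from them too. To cancel this profit we add a short \emph{masking word}, in which many contexts occur exactly twice and are followed by opposite letters. A layer of this word that causes a loss at memory $L$ can cause a gain at smaller memories, so each layer must be paid for by larger layers before it. The rate at which the layers can shrink produces the exponent $3/2$.

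The recurrence used in the layers is a deterministic relative, with varying lag, of the two-faced processes of Ryabko and Monarev \cite{rm}.

\subsection*{One stage of the construction}
Let $r$ be large, and put
\[
n=2^r,\quad b=\Bigl\lfloor\frac{\log r}{10}\Bigr\rfloor,\quad u=\frac{\sqrt{\log r}}{16},\quad
J=\Bigl\lfloor\frac{bu}{20}\Bigr\rfloor,\quad \ell=r+J,\quad q=\Bigl\lfloor\frac n{2\ell}\Bigr\rfloor,
\]
\[
w_m=n\,2^{-4b-(m-r)/u}.
\]
Thus $J=\Theta((\log r)^{3/2})$, and $w_m=n^{1-o(1)}$ for $r-b\le m\le3r$.

Stage $r$ is a random word $Y=UVS$. The word $U$ consists of $2q$ independent uniform blocks of length $\ell$. The word $V$ consists of $q$ of these blocks, drawn at random without replacement. Taken alone, $V$ is uniformly distributed. The masking word $S$ is independent of $UV$ and consists of \emph{layers} $L=r,r+1,\dots,3r$, in this order.

For layer $L$ put
\[
d=r-\lceil(L-r)/4+5\log r\rceil,\qquad j=L+1-d,\qquad \Lambda=d+r(j+b).
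\]
We attach an index $\alpha(t)\in\{1,\dots,d\}$ to each \emph{column} $t=1,\dots,\Lambda$. Let $\alpha(t)=t$ for $t\le d$. The other columns form $r$ rounds, each consisting of $j$ \emph{short} columns followed by $b$ \emph{long} ones, and
\[
\alpha(t)=\begin{cases}\alpha(t-(d-b))&\text{if $t$ is short},\\ \alpha(t-(L+1))&\text{if $t$ is long}.\end{cases}
\]
In a round occupying $(a,a+j+b]$, the long columns refer to $(a-d,a-d+b]$ and the short ones to $(a-d+b,a-d+b+j]$. So the references form a bijection from $(d,\Lambda]$ onto $[1,\Lambda-d]$. This has three consequences:
\begin{itemize}
\item each column $t>d$ refers to the previous occurrence of its index;
\item any $d-b$ consecutive columns have distinct indices;
\item the last $d$ columns, like the first $d$, contain all indices.
\end{itemize}

A \emph{packet} is made as follows. Choose independent uniform bits $c_1,\dots,c_\Lambda$. For each label $v\in\{0,1\}^d$ form a \emph{row}. It consists of a \emph{core}, with the letter $c_t\oplus v_{\alpha(t)}$ in column $t$, and of a \emph{margin} of $4r$ independent uniform letters on each side. Write the $2^d$ rows in uniformly random order. Layer $L$ consists of $\lceil w_L/(r2^d)\rceil$ packets, and all packets are independent.

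For large $r$, a packet has length at most
\begin{equation}\label{packet}
2^d\cdot2r(j+b)=O(nr^{-3}2^{-(L-r)/4})\le w_L.
\end{equation}
Hence the number of packets in layer $L$ lies between $w_L/(r2^d)$ and $2w_L/(r2^d)$. Since $j+b=O(L-r+\log r)$,
\begin{equation}\label{S}
|S|\le\sum_L4w_L(j+b)=O(nb^22^{-4b}).
\end{equation}
In particular, $n\le|Y|\le2n$.

Fix a memory $m\ge r$. Two core positions are \emph{twins} if they lie in the same packet and the same column $t>m$, and their labels agree in the coordinates $\alpha(t-m),\dots,\alpha(t-1)$. Twins have equal contexts. At most $b$ indices are missing from this list, so a class of twins has at most $2^b$ members. The \emph{ideal gain} of a position is (\ref{gain}) computed from its earlier twins only. It is at least $-b$, and it is 0 if there are no earlier twins.

\medskip
{\bf Lemma 1.} {\it Let $r$ be large and $r\le m\le3r$. The total ideal gain is at most $0$ on every prefix of $S$, and at most $-bw_m/4$ on $S$. For $m>3r$ there are no twins.}

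{\it Proof.} Consider a packet of layer $L$ and a column $t>m$. Suppose that an index is missing from columns $t-m,\dots,t-1$. Its last earlier occurrence lies before $t-m\le\Lambda-d$, so it has a next occurrence $t'\ge t$. The gap exceeds $m\ge d$. Therefore $t'$ is long, the gap is $L+1$, and
\begin{equation}\label{missing}
t\le t'\le t+L-m.
\end{equation}

If $L<m$, this is impossible, and there are no twins.

If $L=m$, twins occur exactly in the $rb$ long columns, and the only missing index is $\alpha(t)$. Each class is a pair with opposite letters, whose ideal gains are $0$ and $-1$. So no position of layer $m$ has positive ideal gain. A packet contributes $-rb2^{d-1}$, and the layer contributes at most $-bw_m/2$.

If $L>m$, each class in a long column has equally many zeros and ones, and contributes $g(a,a)\le0$. By (\ref{missing}), at most $r(L-m)$ short columns contain twins. So a complete packet contributes at most $r(L-m)2^d$. Any collection of complete packets from the layers $L>m$ contributes at most
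\[
2\sum_{a\ge1}a\,w_{m+a}\le2w_m(u/\ln2)^2\le bw_m/5.
\]
One incomplete packet adds at most $w_m$, by (\ref{packet}). Finally, $-b/2+b/5+1\le-b/4$ for large $r$. \hfill$\square$

\medskip
The next lemma passes from ideal gains to actual ones.

{\bf Lemma 2.} {\it Fix $\epsilon>0$. Let $z$ be a word of length at most $2n$ which is empty or whose last $\lceil4(r-1)/3\rceil$ letters form a new subword. With probability $1-o(1)$ as $r\to\infty$, uniformly in $z$, the following hold for all prefixes $y$ of $Y$.
\begin{itemize}
\item[(a)] No $r$ blocks of $U$ are equal, and the last $\lceil4r/3\rceil$ letters of $zY$ form a new subword.
\item[(b)] For $r-b\le m\le3r$, we have $G_m(zy)-G_m(z)\le w_m/b$ and $G_m(zY)-G_m(z)\le-w_m$.
\item[(c)] For $m\ge3r-2$, we have $G_m(zy)\le G_m(z)$.
\item[(d)] For $m\le3r$, we have $\|D_m(zy)-D_m(z)\|^2\le\epsilon n(b+|m-r|)$.
\end{itemize}}

{\it Proof.} Write $i=m-r$, and note that $|zY|\le4n$.

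\emph{Step 1: the words $U$ and $V$.} Let $\mathcal E$ be the event that no $r$ blocks of $U$ are equal. It fails with probability at most $n^r2^{-\ell(r-1)}=o(1)$. Given $U\in\mathcal E$ and the previous draws, the next block of $V$ takes any particular value with probability at most
\begin{equation}\label{dom}
r/q\le2^{2J}\,2^{-\ell}.
\end{equation}
So the conditional law of $V$ is at most $2^{2Jq}$ times the uniform law. By Ville's inequality, with probability $1-o(1)$, for all $m\le3r$,
\begin{equation}\label{UV}
\text{every prefix of $U$ gains at most $r$, and every prefix of $V$ at most $2Jq+r$.}
\end{equation}
Here and below, gains are computed within $zY$.

\emph{Step 2: accidental coincidences.} Let $r\le m\le3r+1$. Call a position of $Y$ \emph{accidental} if its context equals that of an earlier position of $zY$ which is not its twin. Every other position has its ideal gain, and an accidental position exceeds it by at most $b+1$. We claim that
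\begin{align}
\P(p\text{ is accidental})&\le5\cdot2^{-i}&&\text{if the context of $p$ lies in $S$},\label{accS}\\
\P(p\text{ is accidental},\ \mathcal E)&\le4\cdot2^{8J-i}&&\text{if the context of $p$ begins in $UV$}.\label{accV}
\end{align}
In the second case the context meets at most four blocks of $V$ and no core. Replacing these blocks by fresh letters makes the whole context fresh. By (\ref{dom}), this comparison costs a factor of at most $2^{8J}$. There are at most $4n$ earlier windows, and (\ref{accV}) follows.

For (\ref{accS}), condition on the orders of the rows. Let $I$ be the context window and $I'$ an earlier window. If $I$ meets no core, it is fresh. Otherwise $I$ lies in a single row. The letters of this row are independent and uniform, and the row is independent of everything outside it except the other cores of its packet. So the windows agree with probability $2^{-m}$, unless $I'$ meets one of those cores.

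In that case $I'$ lies in another row of the packet. If the two windows have different offsets in their rows, compare them from left to right. At each comparison the window with the larger offset introduces a bit $c_t$ or a margin bit that has not been used before. The probability is again $2^{-m}$.

It remains to consider equal offsets. If $I$ and $p$ both lie in the core, agreement means that the positions are twins. Otherwise $I$ consists of the first $e$ or the last $e$ core columns and of $m-e$ margin letters. For $e\ge d$, no other row agrees on these columns. For $e<d$, fewer than $2^{d-e}$ other rows do, and each agrees on the margin letters with probability $2^{e-m}$. This adds at most $2^{d-m}\le2^{-i}$ to $4n2^{-m}$ and proves (\ref{accS}).

\emph{Step 3: statements (a) and (c).} The first and the last $\lceil4r/3\rceil$ letters of $Y$ are fresh. Hence both subwords are new with probability $1-o(1)$, which completes (a).

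A context of a position of $Y$ that begins in $z$ and has length at least $3r-2$ contains the new suffix of $z$ or the new prefix of $Y$. It is therefore new. By (\ref{accS}) and (\ref{accV}), the expected number of other accidental positions for $3r-2\le m\le3r+1$, counted on $\mathcal E$, is $O(n2^{8J-2r})=o(1)$. When there are none, Lemma~1 gives (c) for $m\le3r$. Moreover, all $(3r+1)$-contexts of positions of $Y$ are then new, and so are all longer ones. This gives (c) for $m>3r$.

\emph{Step 4: statement (b) for $b<i\le2r$.} By (\ref{S}) and (\ref{accS}), the expected number of accidental positions in $S$ is $O(nb^22^{-4b-i}+r)$. By Markov's inequality, the probability that $b+1$ times this number exceeds $w_m/(3b)$ for some such $i$ is at most
\[
\sum_{b<i\le2r}O\bigl(b^42^{-i+i/u}+b^2r/w_m\bigr)=o(1).
\]

Next, all prefixes of $V$ gain at most $w_m/(3b)$ with probability $1-o(1)$. For $i\le bu$ this follows from (\ref{UV}), since $w_m\ge n2^{-5b}\ge n/\sqrt r$ and $2Jq\le Jn/r$. For $i>bu$ we have $8J\le0.4i$, and the gain is at most the number of accidental positions in $V$. By (\ref{accV}), the probability of failure on $\mathcal E$ is at most
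\[
\sum_{i>bu}O\bigl(b\,2^{4b-0.6i+i/u}\bigr)=o(1).
\]
Prefixes of $U$ gain at most $r\le w_m/(3b)$. Thus the actual gain on any prefix of $Y$ exceeds the ideal gain by at most $w_m/b$, and Lemma~1 gives (b).

\emph{Step 5: statement (b) for $|i|\le b$.} Here $U$ itself causes a sufficient loss. Let $Q$ be the number of $m$-words that occur at least twice in $U$ as contexts of positions of $U$. The number of occurrences of a fixed word as a context inside one half of $U$ has mean $\mu=(q\ell-m)2^{-m}\ge2^{-i}/3$. Its second moment is at most $\mu^2+3\mu$, because two occurrences at distance $a<m$ have joint probability at most $2^{-m-a}$. So this number is positive with probability at least $\mu/(\mu+3)$. The halves are independent, whence
\[
\E Q\ge2^m\Bigl(\frac\mu{\mu+3}\Bigr)^2=\Omega(n2^{-b}).
\]
Changing one letter changes $Q$ by at most $m$, so its variance is at most $nm^2$. By Chebyshev's inequality, $Q=\Omega(n2^{-b})$ for all $|i|\le b$ with probability $1-o(1)$.

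In the notation of (\ref{gain}), put $\delta_p=(\nu_0-\nu_1)/(\nu+1)$. Given the past, a position of $U$ gains $\log(1\pm\delta_p)$ with equiprobable signs. Let $\Delta$ be the gain on $U$. Since $(\sqrt{1+\delta}+\sqrt{1-\delta})/2\le e^{-\delta^2/8}$,
\[
\E\Bigl[2^{\Delta/2}\exp\Bigl(\sum_{p\in U}\delta_p^2/8\Bigr)\Bigr]\le1.
\]
Hence $\Delta\le2r-\frac14\sum_p\delta_p^2$ with probability at least $1-2^{-r}$.

At one of any two successive visits to a context $s$, the count $\nu$ is odd. At that visit $|\delta_p|\ge1/\nu(s)$, where $\nu(s)$ is the total number of visits to $s$ in $zU$. As $\sum_s\nu(s)\le3n$, convexity gives
\[
\sum_{p\in U}\delta_p^2\ge Q^3/(3n)^2=\Omega(n2^{-3b}).
\]
By (\ref{S}) and (\ref{UV}), any prefix of $VS$ gains at most $O(nb^22^{-4b})$. Both this quantity and $w_m$ are $o(n2^{-3b})$. Together with (\ref{UV}), this proves (b).

\emph{Step 6: statement (d).} We split the increment of $D_m$ according to the type of position. The contributions of $U$ and of the margins are martingales with at most $n$ steps of norm 1. Apart from its first $m$ positions, the contribution of $V$ is also such a martingale, in the filtration of $V$ alone. By (\ref{pinelis}), the squared norm of each of the three stays below $\epsilon n(b+|i|)/25$, except with probability $2e^{-\epsilon(b+|i|)/50}$. These probabilities sum over $m$ to $o(1)$.

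Now consider one packet. Let $\xi_v$ be the contribution of the core positions of row $v$, and let $\Xi=\sum_v\xi_v$. The bit $c_t$ is independent of the contexts in column $t$ and of the contributions of earlier columns. So the contributions of the columns have mean zero and are orthogonal in expectation. Hence $\E\|\xi_v\|^2=\Lambda$, $\E\Xi=0$, and
\[
\E\|\Xi\|^2=\sum_{t=1}^\Lambda\ \sum_{v,v'}(-1)^{v_{\alpha(t)}+v'_{\alpha(t)}}\,
\P(\text{rows $v,v'$ have equal contexts in column $t$}).
\]
Let $t>m$. If $\alpha(t)$ is missing from the $m$ preceding columns, the inner sum is 0 by symmetry. Otherwise $m\ge d-b$, at most $b$ indices are missing, and the inner sum is at most $2^{d+b}$.

Let $t\le m$. For $v\ne v'$ the probability is $2^{-(m-t+1)}$ if the labels agree on $\alpha(1),\dots,\alpha(t-1)$, and 0 otherwise. For $t>d$ no such pair agrees. For $t\le d$, the signs of the agreeing labels $v'\ne v$ sum to $-1$ for each $v$. In both cases the inner sum is at most $2^d$. We conclude that $\E\|\Xi\|^2\le2^b\Lambda2^d$.

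Apply Doob's inequality to the sums over complete packets. Apply (\ref{garsia}) to the complete rows of an incomplete packet, bounding the maximum over packets by the sum. It follows that the maximal squared norm of the core contribution, taken at the ends of rows, has expectation $O(2^b|S|)=O(nb^22^{-3b})$. The probability that it exceeds $\epsilon n(b+|i|)/25$ for some $m\le3r$ is therefore
\[
O\Bigl(\epsilon^{-1}b^22^{-3b}\sum_{|i|\le2r}\frac1{b+|i|}\Bigr)=O(\epsilon^{-1}b^32^{-3b})=o(1).
\]
An incomplete row and the first $m$ positions of $V$ add a vector of norm $O(r^2)$. The triangle inequality for these five parts gives (d). \hfill$\square$

\subsection*{Proof of Theorem 1}
Fix a small absolute constant $\epsilon$, specified below, and then a large $r_0$. Starting from the empty word, append stages $r=r_0,r_0+1,\dots$, each conditioned on (a)--(d), with $z$ the word already built. The assumptions of Lemma~2 hold by induction, and every conditioning event has probability at least $1/2$. Let $F$ be the set of sequences that can be obtained, and let $\pi$ be their distribution.

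Consider a prefix $x_1^t$ that ends in stage $r>r_0$. With $n=2^r$, we have $n/2\le t\le4n$.

\emph{Memories $m\ge r-b$.} The function $r-b(r)$ is non-decreasing. So by (b) and (c), every earlier stage contributes a non-positive amount to $G_m$. If $m\ge3r-2$, then (c) gives $G_m(x_1^t)\le0$.

If $m\le3r-3$, stage $r-1$ contributes at most $-w'_m$, where primes mark the parameters of that stage. Since $b'\le b$ and $1/u'-1/u=O(1/r)$, we have $w'_m=\Omega(w_m)$ uniformly in $m$. The current stage contributes at most $w_m/b$, so again $G_m(x_1^t)\le0$.

\emph{Memories $m=r-i$ with $i\ge b$.} The stages $r'<m/3$ have total length $O(n^{1/3})$. For the other stages use (d) and $b(r')+|m-r'|\le2i+r-r'$. The triangle inequality gives
\begin{equation}\label{Dm}
\|D_m(x_1^t)\|^2=O(\epsilon ni).
\end{equation}
The implied constants here and below do not depend on $\epsilon$ once $r_0$ is large. Put $\nu(s)=N(s0)+N(s1)$, $\lambda=t2^{-m}\ge2^{i-1}$ and $\eta_m^2=\sum_{|s|=m}(\nu(s)-t2^{-m})^2$. We have $N(sa)=(\nu(s)\pm D_m(s))/2$. Also, $\nu(sa)=N(sa)$ except at the suffix of $x_1^t$, where they differ by 1. Thus $\eta_0=0$ and
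\[
\eta_{m+1}\le(\eta_m+\|D_m\|)/\sqrt2+1.
\]
Applying (\ref{Dm}) to all smaller memories, we obtain $\eta_m^2=O(\epsilon ni)$.

The number of contexts with $\nu(s)<\lambda/2$ is therefore $O(\epsilon i2^m/\lambda)$. They are fewer than half of all contexts, and they gain at most $O(\epsilon i2^m)$ in total. Applying (\ref{stirling}) to the others yields
\[
G_m(x_1^t)\le O(\epsilon i2^m)+\frac{2\|D_m\|^2}{\lambda}-2^{m-2}\log\frac\lambda2+O(2^m)
\le2^m\bigl(O(\epsilon i)-i/4+O(1)\bigr).
\]
This is negative if $\epsilon$ is small enough and $r_0$ is large enough.

\emph{The LZ77 statistic.} Take each of the $q'$ blocks of the word $V$ of stage $r-1$ as one phrase. Cut the two remaining parts of $x_1^t$ into pieces of length $k=r-\lceil4\log r\rceil$. A piece equal to an earlier piece is one phrase. Write the other pieces, of which there are at most $2^k$, and the two remainders letter by letter. This parsing, and hence the greedy one, has at most
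\[
\zeta=(t-q'\ell')/k+q'+k(2^k+2)=\Theta(n/r)
\]
phrases. By concavity, the lengths $l$ of the greedy phrases satisfy $\sum\log(1+l)\le\zeta\log(1+t/\zeta)=O(\zeta\log r)$. By (\ref{int}), the code length is at most $\zeta(r+O(\log r))$. Since $\ell'=r-1+J'$,
\[
\tau_{LZ}(x_1^t)\ge q'(J'-1)-O(n\log r/r)\ge c\,\varphi(t).
\]

\emph{The dimension.} By (\ref{dom}), a conditioned stage begins with a given word $y$ with probability at most $2\cdot2^{-|y|+2Jq+|S|}$. Since $2Jq+|S|=o(2^r)$, every cylinder of length $t$ has $\pi$-measure at most $2^{-t+o(t)}$, uniformly. As $\pi(F)=1$, Appendix A gives $\dim F=1$. \hfill$\square$

\medskip
{\bf Comment.} By (\ref{incl}), the single set $F$ also lies in $R_{T^t_{K_m}}\setminus R_{T_{LZ}}$ and in $R_{T^t_R}\setminus R_{T_{LZ}}$ for all $m$ and $t$. These are the differences studied in Theorem~2 of \cite{source}.

\section{The largest possible advantage of the Lempel--Ziv test}

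We now show that a larger saving by LZ77 is always visible to a Krichevsky code.

{\bf Theorem 2.} {\it There are absolute constants $c_1$ and $n_1$ such that the following holds. If a word $x$ of length $n\ge n_1$ satisfies $G_m(x)\le\sqrt n$ for all $m\le2\log n$, then
\[
\tau_{LZ}(x)\le c_1\varphi(n).
\]
This is true for every parsing into pairs $(p;l)$ with absolute pointers $p$, and for every prefix code $C$.}

{\it Proof.} The idea is to count the positions at which a repeated word of length $m$ begins. Once $m$ is slightly above $\log n$, we show that this number halves, up to a small error, whenever $m$ grows by $O(\sqrt{\log\log n})$. After $O(\log\log n)$ halvings it is negligible, and this limits the lengths of the phrases.

In this proof put
\[
r=\lfloor\log n\rfloor,\quad k=r-\lceil21\log r\rceil,\quad b=r-k+2,\quad B=3b,\quad M=2r,
\]
and let $N(s)$ count the occurrences of $s$ in $x$ read cyclically. Write $g_s$ and $\psi_s$ for the values of $g$ and $\psi$ at $(N(s0),N(s1))$. Sums run over words that occur. Closing the cycle adds $m$ positions, so
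\begin{equation}\label{cyc}
\sum_{|s|=m}g_s\le\sqrt n+m\le2\sqrt n\qquad(m\le M).
\end{equation}
Define
\[
A_m=\sum_{|s|=m,\ N(s)\ge2}N(s),\qquad \Psi_m=\sum_{|s|=m,\ N(s)\ge2}\psi_s,\qquad
\Phi_m=\sum_{|s|=m}N(s)\log N(s).
\]
The sequence $A_m$ is non-increasing, $A_m\le\Phi_m$, and
\begin{equation}\label{chain}
\Phi_m-\Phi_{m+1}=n-\sum_{|s|=m}\psi_s=A_m-\Psi_m.
\end{equation}

\emph{Step 1: words of length $k$.} Let $P_k(s)=N(s)/n$ for $|s|=k$. By (\ref{stirling}), (\ref{cyc}) and (\ref{chain}), the divergence of $P_k$ from the uniform distribution is
\[
\frac1n\sum_{m<k}\sum_{|s|=m}\psi_s\le\frac{2k\sqrt n+O(r2^k)}n=O(r^{-20}).
\]
Pinsker's inequality gives
\begin{equation}\label{tv}
P_k(H)\le|H|2^{-k}+O(r^{-10})\qquad\text{for all }H\subset\{0,1\}^k.
\end{equation}
Since $2^b\ge2n2^{-k}$, it follows that
\begin{equation}\label{heavy}
P_k\{s:N(s)>2^b\}=O(r^{-10}).
\end{equation}

\emph{Step 2: a bound on the sums of $\Psi_m$.} For $0\le a\le a'$ and $\nu=a+a'\ge2$ we have
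\begin{equation}\label{node}
\psi(a,a')\le4g(a,a')+O(\sqrt a).
\end{equation}
Indeed, if $a=0$, then $g\ge(\nu-1)\log(3/2)\ge\nu/4=\psi/4$. If $a\ge1$, then (\ref{stirling}) gives $4g-\psi\ge3\psi-2\log\nu-O(1)$. For $a\le\nu/4$ this is bounded below, because $\psi\ge(1-h(1/4))\nu$. For $a>\nu/4$ we have $\log\nu=O(\sqrt a)$.

Also, $\sqrt a\le2(\sqrt a+\sqrt{a'}-\sqrt{a+a'})$. The right-hand side telescopes over the tree of extensions of a word $s$. Over its extensions of length less than $M$, the sum is at most $2\sum_{s'}\sqrt{N(s')}\le2N(s)$, where $s'$ runs over its extensions of length $M$. Now sum (\ref{node}) over the repeated words of lengths $m,\dots,M-1$. Each extends a repeated $m$-word, and words occurring once have $g_s=0$. So (\ref{cyc}) gives
\begin{equation}\label{psisum}
\sum_{j=m}^{M-1}\Psi_j=O(A_m+r\sqrt n).
\end{equation}

\emph{Step 3: a bound on $\Phi_m$.} We prove that for $k+B\le m<M$,
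\begin{equation}\label{key}
\Phi_m\le B\Psi_m+2B(A_m-A_{m+1})+5A_m+O(nr^{-9}).
\end{equation}
Let $W_0,\dots,W_B$ be the empirical Markov chain on $m$-words. It starts at $s$ with probability $N(s)/n$. From $s$ it appends the letter $a$ with probability $N(sa)/N(s)$ and drops the first letter. The chain is stationary because the counts are cyclic. Let $e_t$ be the $(m+1)$-word joining $W_t$ to $W_{t+1}$, and put
\[
f_t=\log N(W_t),\qquad \rho_t=\log\frac{2N(e_t)}{N(W_t)},\qquad \rho'_t=\log\frac{2N(e_t)}{N(W_{t+1})}.
\]
Then $f_{t+1}-f_t=\rho_t-\rho'_t$ and $\P(f_t>0)=A_m/n$. Define
\[
Z_j=\sum_{t<j}\mathbf 1_{\{f_t>0\}}\rho_t,\qquad Z^*=Z_B-\min_{0\le j\le B}Z_j,\qquad
Z'=\max_{0\le j\le B}\Bigl(-\sum_{t=j}^{B-1}\rho'_t\Bigr).
\]
Both $Z^*$ and $Z'$ are non-negative, and $\E Z_B=B\Psi_m/n$.

Given the past, $2^{-\rho_t}$ has expectation at most 1. So $2^{-Z_j}$ is a supermartingale, and it stays at 1 until the chain first visits a repeated word. Apply Ville's inequality from that moment and integrate the tail, using $\int_0^\infty2^{-y}dy<2$. This gives
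\[
\E(-\min_jZ_j)\le2\,\P(f_t>0\text{ for some }t<B).
\]
On the last event, either $f_B>0$, or $f_t>0=f_{t+1}$ for some $t<B$. The latter implies $N(W_t)\ge2$ and $N(e_t)=1$, which has probability $(A_m-A_{m+1})/n$ for each $t$. Consequently
\begin{equation}\label{Zstar}
n\,\E Z^*\le B\Psi_m+2A_m+2B(A_m-A_{m+1}).
\end{equation}
The reversed chain has transition probabilities $N(e_t)/N(W_{t+1})$. Ville's inequality for this chain gives $\E(Z'\mid W_B)\le2$.

We now bound $\E f_B=\Phi_m/n$ by considering four cases in which $f_B>0$. Let $v$ be the first $k$ letters of $W_B$. The word $v$ has law $P_k$, and it is determined by $W_0$ because $m\ge k+B$.
\begin{itemize}
\item Some $f_j$ equals 0. Taking the last such $j$, we get $f_B=\sum_{t=j}^{B-1}(\rho_t-\rho'_t)\le1+Z^*+Z'$.
\item All $f_j$ are positive and $N(v)>2^b$. By (\ref{heavy}), this case contributes $O(r^{-9})$.
\item All $f_j$ are positive, $N(v)\le2^b$ and $Z_B\ge b$. Then $f_B\le b\le Z^*$.
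\item All $f_j$ are positive, $N(v)\le2^b$ and $Z_B<b$. Given $W_0$, the path is determined by $W_B$, which has at most $N(v)\le2^b$ possible values. Each path in this case has conditional probability $2^{Z_B-B}<2^{-2b}$. So the case contributes at most $b2^{-b}=O(r^{-9})$.
\end{itemize}
Thus $\E f_B\le\E Z^*+3A_m/n+O(r^{-9})$, and (\ref{Zstar}) gives (\ref{key}).

\emph{Step 4: the decay of $A_m$.} Let $k+B\le m<M$. Summing (\ref{key}) and using (\ref{psisum}), we obtain
\[
\sum_{j=m}^{M-1}\Phi_j=O\Bigl(bA_m+\sum_{j=m}^{M-1}A_j+nr^{-8}\Bigr).
\]
On the other hand, (\ref{chain}), (\ref{psisum}) and $A_j\le\Phi_j$ give
\[
\sum_{l=j}^{M-1}A_l=\Phi_j-\Phi_M+\sum_{l=j}^{M-1}\Psi_l=O(\Phi_j+r\sqrt n).
\]
Summing this over $j$ shows that, for an absolute constant $c_2$,
\[
\sum_{l=m}^{M-1}(l-m+1)A_l\le c_2\Bigl(bA_m+\sum_{l=m}^{M-1}A_l+nr^{-8}\Bigr).
\]
The terms $c_2A_l$ with $l-m+1\ge2c_2$ are absorbed by half of the left-hand side. The others total $O(A_m)$. So the left-hand side is at most $c_3(bA_m+nr^{-8})$ for an absolute constant $c_3$. Take $a=\lceil2\sqrt{c_3b}\rceil$. If $m+a<M$, the left-hand side is at least $a^2A_{m+a}/2$, and hence
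\[
A_{m+a}\le A_m/2+nr^{-8}.
\]
Start from $m=k+B$ and iterate $\lceil2\log r\rceil$ times. We reach a length $m^*<M$ with
\begin{equation}\label{decay}
m^*-k=O((\log r)^{3/2}),\qquad A_{m^*}=O(n/r^2).
\end{equation}

\emph{Step 5: the code length.} Every $m^*$-subword of a copied phrase is repeated, and at most $n/k$ phrases are longer than $k$. So the phrase lengths $l$ satisfy
\begin{equation}\label{excess}
\sum(l-k)^+\le(m^*-k)\,n/k+A_{m^*}=O(\varphi(n)).
\end{equation}

It remains to account for pairs with short codewords. With $x$ fixed, any list of pairs denotes a word $y$, and its cost is the total length of its codewords. Call a $k$-word \emph{cheap} if, for some non-empty list of at most $k$ pairs, it begins with the first $\min(|y|,k)$ letters of $y$ and the cost is at most $\min(|y|,k)-4\log r$. By Kraft's inequality, the sum of $2^{-\text{cost}}$ over all non-empty lists of at most $k$ pairs is at most $k$. So the cheap words have uniform measure at most $kr^{-4}$. By (\ref{tv}), they begin at only $O(n/r^3)$ cyclic positions of $x$.

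Divide the phrases greedily into consecutive groups, each of which has total length at most $k$ or is a single longer phrase. Two adjacent groups have total length greater than $k$, so there are at most $2n/k+1$ groups. A group $y$ saves at most $(|y|-k)^++4\log r$ bits, unless a cheap word begins at its first position. In that case it saves at most $(|y|-k)^++k$ bits. By (\ref{excess}),
\[
\tau_{LZ}(x)\le O(\varphi(n))+O(n\log r/r)+O(n/r^2)=O(\varphi(n)).
\]
The theorem is proved. \hfill$\square$

\medskip
{\bf Corollary.} {\it Suppose that $\log(1/\beta_m)=O(m+1)$, as holds for $\beta_m=1/((m+1)(m+2))$. Then every $x\in R_{T_R}$ satisfies
\[
\limsup_{n\to\infty}\tau_{LZ}(x_1^n)/\varphi(n)\le c_1,
\]
and the set of $x\in R_{T_R}$ with $\liminf_{n\to\infty}\tau_{LZ}(x_1^n)/\varphi(n)\ge c$ has dimension $1$.}

{\it Proof.} By (\ref{mix}), $G_m\le\tau_R+1+\log(1/\beta_m)$. For $x\in R_{T_R}$ and $m\le2\log n$, this is at most $O(\log n)$, so Theorem~2 applies for large $n$. The second statement follows from Theorem~1. \hfill$\square$

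\medskip
{\bf Comment.} On the duplicated sequences of \cite{source,calib}, LZ77 saves a fixed fraction of infinitely many prefixes. For weights as in the Corollary, $T_R$ therefore rejects all of them. This is why Theorem~1 requires a different construction.

\section{Conclusion}
The two theorems lead to two recommendations for batteries. First, the LZ77 test should be kept even when Markov tests of growing memory are present. By Theorem~1, it rejects a set of full dimension on which no choice of memory or weights helps the Krichevsky and twice-universal tests.

Second, it is useful to run the twice-universal test on the whole sample, with memories up to $2\log n$ and weights that decay at most exponentially. By Theorem~2 and (\ref{mix}), its statistic is then at least $\sqrt n-O(\log n)$ on every sufficiently long word for which $\tau_{LZ}>c_1\varphi(n)$.

These results are asymptotic, and the constants in the proofs give no estimates for practical sample sizes. Theorem~2 does not cover variants of LZ77 that encode the distance to the source of a phrase instead of its position.

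\section{Appendix}

\subsection{Hausdorff dimension}
We identify a sequence $x$ with the number $0.x_1x_2\dots$. The dimension of a set $F$ is the infimum of those $s>0$ for which $F$ has countable covers by intervals $I$ with $\sum|I|^s$ arbitrarily small. We use the mass distribution principle \cite{bill}: if $\pi(F)=1$ for a probability measure $\pi$, and all cylinders of length $t$ have measure $O(2^{-st})$, then $\dim F\ge s$.

\subsection{Maximal inequalities}
Ville's inequality states that a non-negative supermartingale starting at 1 ever reaches $\lambda$ with probability at most $1/\lambda$. For a martingale $X_0,\dots,X_n$ in a Euclidean space, Doob's inequality states that $\E\max_j\|X_j\|^2\le4\E\|X_n\|^2$. If also $X_0=0$ and all steps have norm at most 1, then in any dimension \cite[Theorem~3.5]{pin}
\begin{equation}\label{pinelis}
\P\bigl(\max_j\|X_j\|^2\ge\lambda n\bigr)\le2e^{-\lambda/2}.
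\end{equation}

We also use a vector form of Garsia's rearrangement inequality \cite{garsia}. For fixed vectors $\xi_1,\dots,\xi_N$ and a uniformly random permutation $\sigma$,
\begin{equation}\label{garsia}
\E\max_j\Bigl\|\sum_{i\le j}\xi_{\sigma(i)}\Bigr\|^2=O\Bigl(\Bigl\|\sum_i\xi_i\Bigr\|^2+\sum_i\|\xi_i\|^2\Bigr).
\end{equation}
To see this, order the vectors by independent uniform times $\theta_i\in[0,1]$. The partial sum at time $s$ is $s\sum_i\xi_i+X(s)$, where $X(s)=\sum_i(\mathbf 1_{\{\theta_i\le s\}}-s)\xi_i$. The process $X(s)/(1-s)$ is a martingale, and its expected squared norm at $s=1/2$ is $\sum_i\|\xi_i\|^2$. Doob's inequality bounds $X$ on $[0,1/2]$, and time reversal bounds it on $[1/2,1]$.

\begin{thebibliography}{99}
\bibitem{testu01} P. L'Ecuyer and R. Simard, ``TestU01: a C library for empirical testing of random number generators,'' \emph{ACM Trans. Math. Software}, vol.~33, no.~4, 2007.
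\bibitem{nist} A. Rukhin et al., \emph{A Statistical Test Suite for Random and Pseudorandom Number Generators for Cryptographic Applications}. NIST, 2010.
\bibitem{rm} B. Ryabko and V. Monarev, ``Using information theory approach to randomness testing,'' \emph{J. Statist. Plann. Inference}, vol.~133, pp.~95--110, 2005.
\bibitem{source} B. Ryabko, ``Building test batteries based on analysing random number generator tests within the framework of algorithmic information theory,'' arXiv:2404.02708, 2024.
\bibitem{lz} J. Ziv and A. Lempel, ``A universal algorithm for sequential data compression,'' \emph{IEEE Trans. Inform. Theory}, vol.~23, pp.~337--343, 1977.
\bibitem{kt} R. Krichevsky and V. Trofimov, ``The performance of universal encoding,'' \emph{IEEE Trans. Inform. Theory}, vol.~27, pp.~199--207, 1981.
\bibitem{tu} B. Ryabko, ``Twice-universal coding,'' \emph{Problems Inform. Transmission}, vol.~20, no.~3, pp.~173--177, 1984.
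\bibitem{calib} B. Ryabko, ``Calibrating random number generator tests,'' arXiv:2105.06638, 2021.
\bibitem{hrs} K. Hojo, B. Ryabko and J. Suzuki, ``Performance of data compression in terms of Hausdorff dimension,'' \emph{IEICE Trans. Fundamentals}, 2001.
\bibitem{ls} J. Lathrop and M. Strauss, ``A universal upper bound on the performance of the Lempel--Ziv algorithm on maliciously-constructed data,'' in \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{mmp} E. Mayordomo, P. Moser and S. Perifel, ``Polylog space compression, pushdown compression, and Lempel--Ziv are incomparable,'' arXiv:0903.4101, 2009.
\bibitem{jm} L. Jordon and P. Moser, ``A normal sequence compressed by PPM$^*$ but not by Lempel--Ziv 78,'' arXiv:2009.04827, 2020.
\bibitem{deb} {\L}. D\c{e}bowski, ``On a class of Markov order estimators based on PPM and other universal codes,'' arXiv:2003.04754, 2020.
\bibitem{nz} I. Niven and H. Zuckerman, ``On the definition of normal numbers,'' \emph{Pacific J. Math.}, vol.~1, pp.~103--109, 1951.
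\bibitem{ss} J. Storer and T. Szymanski, ``Data compression via textual substitution,'' \emph{J. ACM}, vol.~29, pp.~928--951, 1982.
\bibitem{bill} P. Billingsley, \emph{Ergodic Theory and Information}. Wiley, 1965.
\bibitem{pin} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, pp.~1679--1706, 1994.
\bibitem{garsia} A. Garsia, \emph{Topics in Almost Everywhere Convergence}. Markham, 1970.
\end{thebibliography}

\end{document}
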